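# A near-optimal reference tree algorithm for pattern-matching compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossless pattern-matching compressor codes each glyph of a document from a similar glyph, and must also say which glyph it used. Earlier guarantees either lose a logarithmic factor on the cost of the codebook or ignore the entropy of these indices. We minimize the total, indices included, allowing any decoded glyph to serve as a pattern. This is the problem of finding an arborescence of minimum length plus out-degree entropy. We give a randomized algorithm that runs in nearly linear time and, for arbitrary coding costs, comes within 2.45 bits per glyph of the optimum. Against any solution in which a vanishing fraction of the glyphs are patterns, the loss tends to $\log_2 e\approx1.44$ bits per glyph. Improving this constant is NP-hard.

## 1 INTRODUCTION

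A scanned page consists of *glyphs*, connected blobs of ink, many of which look alike. Apart from the positions of the glyphs, the output of a lossless pattern-matching compressor has three components:

- **Patterns:** the bitmaps that are coded from scratch.
- **Indices:** for each glyph, the name of the bitmap from which it is coded.
- **Residuals:** for each glyph, the bits that reconstruct it from that bitmap.

Zhang, Danskin and Young [1] treat the choice of patterns as a fixed-cost $k$-median problem. Let $V$ be the set of $n$ glyphs. For a codebook $S\subseteq V$, let $c(S)$ be the cost of its patterns and $d(S)$ the cost of the residuals. Their greedy algorithm, GKM, takes cubic time. If $S$ is optimal, it achieves a total of at most

$$d(S)+\Bigl(1+\ln\frac{c(V)}{c(S)}\Bigr)c(S).\tag{1}$$

They leave two problems open: making the algorithm fast, and bringing the cost of the indices into the minimization.

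For general costs the codebook problem contains set cover, so a logarithmic factor is unavoidable [2]. It is, however, a consequence of the format. Once the decoder has reconstructed a glyph, that glyph can serve as a pattern. The references then form a tree rooted at the blank bitmap, and a codebook is a tree of depth two. Write $L(T)$ for the total cost of a tree $T$, with the indices charged at their empirical entropy.

Our main result solves both problems in this format. In time nearly linear in the number of pairwise costs supplied, we find a random tree $T$ such that, for every tree $T^*$,

$$\mathbf E\,L(T)\le L(T^*)+n\bigl(\log_2e+h(K/n)+\epsilon\bigr).\tag{2}$$

Here $K$ is the number of distinct references used by $T^*$, and $h\le1$ is the binary entropy function. Nothing is lost multiplicatively, and no triangle inequality is needed. We also show that replacing $+\epsilon$ by $-\epsilon$ in (2) is NP-hard.

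The method is to give each potential pattern a random discount and then compute an ordinary minimum arborescence. The dual solution of that computation shows which patterns deserved larger discounts. Polylogarithmically many repetitions suffice.

## 2 PREVIOUS WORK

If all indices have the same length, the best tree is a minimum arborescence, which the algorithm of Chu, Liu and Edmonds finds exactly [3]. This has been used for multispectral images [4] and web graphs [5]. Ye and Cosman [6] use spanning trees to design dictionaries for text images.

When indices are entropy coded, a minimum arborescence can be nearly $\log_2n$ bits per glyph from optimal. For example, number the blank bitmap $0$ and the glyphs $1,\dots,n$. Suppose that all references cost the same, except that coding $i$ from $i-1$ is very slightly cheaper. The minimum arborescence is a path, whose indices cost $n\log_2n$ bits. The indices of the star at $0$ cost nothing.

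The natural heuristic, following entropy-constrained vector quantization [7], is to price each index by its current frequency and solve again. In the example it never leaves the path, because all the indices in use have the same frequency.

## 3 THE PERTURBED TREE ALGORITHM

The *minimum-entropy arborescence* problem is defined on a directed graph with vertex set $V\cup\{0\}$, where $|V|=n\ge2$. There are $m$ arcs. There are no loops, no arc enters the root $0$, and there is an arc from $0$ to every glyph. Each arc $f=(u,v)$ has an arbitrary real *length* $d(f)$, the cost of coding $v$ from $u$. In particular $c(v)=d(0,v)$. A *tree* is a spanning arborescence directed away from $0$, and $d(T)$ is its total length.

Each glyph may also have a *context* that the decoder knows in advance, such as its position in a word. A *bundle* consists of all arcs with a given tail whose heads have a given context. With a single context, a bundle is just the set of arcs leaving a vertex.

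Let $k_b(T)$ be the number of arcs of $T$ in bundle $b$, and let $n_b$ be the number of glyphs with the context of $b$. Define

$$I(T)=\sum_b k_b(T)\log\frac{n_b}{k_b(T)},\qquad L(T)=d(T)+I(T),$$

where unused bundles contribute zero. The problem is to minimize $L(T)$. Let $K(T)$ be the number of bundles that $T$ uses.

### 3.1 Previous work.

Halperin and Karp [8] introduced *minimum-entropy set cover*: assign each element to a set containing it so as to minimize the entropy of the assignment. Cardinal, Fiorini and Joret [9] prove that the greedy algorithm is within $\log_2e$ bits of optimal and that this is best possible. That is the closest earlier result. It has neither lengths nor a requirement that the references be acyclic. Bonchiş and Istrate [10] extend the greedy analysis to an entropy objective on unweighted, undirected spanning trees. Ismaili Alaoui et al. [11] study a different problem, in which a spanning tree is removed to minimize the entropy of the remaining edges.

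Our problem can also be written as a quasi-bipartite directed Steiner tree problem, but the known guarantee for those is a logarithmic multiplicative factor [12]. We know of no earlier additive guarantee better than the $\log_2n$ bits per glyph obtained by ignoring the indices.

Several of our tools are borrowed. Shared exponential clocks are a standard way to correlate choices [13, 14]. Bounding a random optimum by the memorylessness of unexamined costs goes back to Dyer, Frieze and McDiarmid [15], and the memoryless property has been used with Edmonds' algorithm when arcs have independent weights [16]. The adjustment of the clocks is the usual multiplicative weights method [17]. The new points are Claims 2 and 3, which control Edmonds' algorithm when a whole bundle shares one random discount.

### 3.2 A New Randomized Algorithm

Through the proof of Theorem 1 we calculate in nats. The sum $\sum_bk_b(T)\ln n_b$ is the same for all trees, so it suffices to minimize

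$$\Phi(T)=d(T)-\sum_bk_b(T)\ln k_b(T).$$

We use the following form of Edmonds' algorithm for non-negative weights $w$. It maintains a partition of $V$ into *parts*. Let $\mathcal P$ be the family of all sets that are ever parts. Each $X\in\mathcal P$ receives a value $y_X$. For $v\in X$, let $Y_X(v)$ be the sum of $y_{X'}$ over the $X'\in\mathcal P$ with $v\in X'\subsetneq X$.

> EDMONDS($w$)
>
> 1. Make each glyph a part.
> 2. Each part $X$ that has not yet done so *selects* the arc $f=(u,v)$ entering $X$ that minimizes $w(f)-Y_X(v)$. Ties are broken by a fixed order on the arcs. Let $y_X$ be the minimum.
> 3. If the arcs selected by the current parts form cycles of parts, merge each cycle into a new part and go to step 2.

We need the following standard facts [3, 18].

- Every $y_X$ is non-negative.
- For each arc $f$, the values of the sets that $f$ enters sum to at most $w(f)$.
- The selected arcs contain a tree $T$ with $w(T)=\sum_Xy_X$.
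- This tree, $\mathcal P$ and $y$ can be computed in $O(m\log m)$ time.

For $X\in\mathcal P$ and a bundle $b$, define

$$r_X(b)=\min\{d(f)-Y_X(v): f=(u,v)\in b\text{ enters }X\},$$

with $\min\emptyset=\infty$. The *exposure* of $b$ at $\theta$ is

$$g(b,\theta)=\sum_{X\in\mathcal P}\int_0^{y_X}\mathbf 1[s>r_X(b)-\theta]\,ds.$$

Imagine each $y_X$ rising continuously from zero. The exposure is the total time during which an arc of $b$, discounted by $\theta$, would already have been cheap enough to select.

Fix $0<\epsilon\le1$. The *levels* are $1,\,1+\epsilon/2,\,1+\epsilon,\dots,W$, where $W$ is the first of these numbers that is at least $1+\ln n$. The *price* of level $\theta$ is

$$a(\theta)=\theta+e^{\theta-1}.$$

There is an *expert* $(b,\theta)$ for every bundle and level, and one *idle* expert. Let $F$ be the number of experts, and put

$$N=\lceil72W^2\epsilon^{-2}\ln F\rceil,\qquad \eta=W^{-1}\sqrt{8\ln F/N}.$$

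Adding the same constant to all lengths affects all trees equally, so assume that $d(f)\ge W$ for every arc.

> PERTURBED-TREE($d,\epsilon$)
>
> 1. Give every expert score $0$. Repeat steps 2–6 for $N$ rounds.
> 2. Let $p$ be the distribution on experts proportional to $\exp(\eta\cdot\text{score})$.
> 3. For each $(b,\theta)$, draw an independent exponential variable $\xi(b,\theta)$ of rate $z(b,\theta)=3n\,p(b,\theta)/a(\theta)$.
> 4. Give each bundle the *discount* $\beta_b=\max\{0,\ \max_\theta(\theta-\xi(b,\theta))\}$.
> 5. Run EDMONDS with $w(f)=d(f)-\beta_b$ for $f\in b$, and record the tree.
> 6. Add to the score of each $(b,\theta)$ the *gain* $\gamma(b,\theta)=\min\{g(b,\theta)/a(\theta),\,\theta\}-1$. The idle expert gains $0$.
> 7. Return the recorded tree with the smallest $L$.

We count real arithmetic, exponentials, logarithms and random draws as unit operations.

To compute the exposures, draw $\mathcal P$ as a rooted metric tree. Each $X$ is a segment of length $y_X$ placed above the parts that formed it, and the maximal sets hang from a common root labelled $0$. Fix $\theta$ and a bundle $b$ with tail $u$, and call the path from $u$ to $0$ the *spine*. The sets entered by $f=(u,v)$ form the path from the leaf $v$ up to the spine. If this path is longer than $d(f)-\theta$, mark its point at that height above $v$.

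Then $g(b,\theta)$ is the length of the subtree spanned by the marks and the spine, minus the length of the spine. The length of a spanned subtree is half that of the tour through its defining points in depth-first order. With sorting and ancestor queries, $g(b,\theta)$ therefore takes $O(|b|\log m)$ time. There are $O(\epsilon^{-1}\log n)$ levels, so PERTURBED-TREE runs in time $O(m\,\epsilon^{-3}\log^5(m/\epsilon))$.

### 3.3 Analysis.

The three claims concern a single round, with the rates $z$ fixed. Let $T$ be the tree found in that round. Let $B$ be the set of bundles with positive discount, and let $R$ be the number of sets in $\mathcal P$ that select an arc from a bundle in $B$. Fix any tree $T^*$ and write $k_b^*=k_b(T^*)$.

**Claim 1:** *For any numbers $\theta_b\in[0,W]$,*

$$w(T)\le d(T^*)-\sum_bk_b^*\theta_b+\sum_b\min\{g(b,\theta_b),\,k_b^*\theta_b\}.$$

**Proof:** For each $X\in\mathcal P$, choose one arc $f=(u,v)$ of $T^*$ that enters $X$, and charge to it the interval $[Y_X(v),Y_X(v)+y_X)$. The total length charged is $w(T)$.

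The intervals charged to an arc $f\in b$ are disjoint and lie in $[0,w(f)]\subseteq[0,d(f)]$. Cut this range at $d(f)-\theta_b\ge0$. The charges below the cuts total at most $d(T^*)-\sum_bk_b^*\theta_b$.

Above the cuts, the arcs of $b$ are charged at most $k_b^*\theta_b$ in all. Moreover, a point $Y_X(v)+s$ above the cut satisfies

$$s>d(f)-Y_X(v)-\theta_b\ge r_X(b)-\theta_b.$$

Each $X$ is charged to only one arc, so the same charges total at most $g(b,\theta_b)$. ∎

The next claim is the heart of the argument. It uses the fact that the arcs of a bundle have a common tail.

**Claim 2:** $\ \mathbf E\sum_{b,\theta}z(b,\theta)\,g(b,\theta)\le\mathbf E\,R$.

**Proof:** The discounts are independent, and for $t\ge0$,

$$\Pr[\beta_b\le t]=\exp\Bigl(-\sum_\theta z(b,\theta)\max\{\theta-t,0\}\Bigr).\tag{3}$$

In particular, $\beta_b$ has no atom except at $0$.

Fix a nonempty set $X\subseteq V$, and condition on the discounts of all bundles whose tail lies in $X$. Call a bundle *outer* if it has an arc entering $X$. The conditioning does not involve any outer bundle.

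Let the *inner run* be EDMONDS applied to $X$ and the arcs with both ends in $X$. It succeeds, and stops, when $X$ is a single part. It fails if a smaller part has no entering arc. The conditioning determines the inner run.

Inside $X$, the full run agrees with the inner run, pass by pass, until some part properly inside $X$ selects an arc from outside $X$. Indeed, until then every cycle through a part inside $X$ stays inside $X$. A part that does select such an arc can be merged only together with the tail of that arc, and then $X$ never becomes a part. Hence $X\in\mathcal P$ exactly when the inner run succeeds and no arc entering $X$ would have beaten any of its selections.

Suppose that the inner run succeeds, and compute $Y_X$ and $r_X$ from it. These are their values in the full run whenever $X\in\mathcal P$. An arc $f=(u,v)$ entering $X$ beats the selection of a part $X'\ni v$ if $w(f)<Y_{X'}(v)+y_{X'}$, and loses to it if the reverse strict inequality holds. The largest of these thresholds is $Y_X(v)$.

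So the event $X\in\mathcal P$ is an intersection of one condition for each outer bundle. That condition is $\beta_b\le r_X(b)$ or $\beta_b<r_X(b)$, according to how ties are broken. This description also covers a singleton $X$, for which $\beta_b\le W\le r_X(b)$ always holds.

Now condition also on $X\in\mathcal P$, assuming that this has positive probability. The outer discounts remain independent, and

$$y_X=\min_{b\text{ outer}}\bigl(r_X(b)-\beta_b\bigr).$$

Put

$$r=\min_br_X(b),\qquad \Lambda_X(s)=\sum_{b,\theta}z(b,\theta)\,\mathbf 1[s>r_X(b)-\theta].$$

Then $0\le y_X\le r$. For $0\le s<r$, equation (3) gives

$$\Pr[y_X>s]=\prod_{b\text{ outer}}\frac{\Pr[\beta_b\le r_X(b)-s]}{\Pr[\beta_b\le r_X(b)]}=\exp\Bigl(-\int_0^s\Lambda_X\Bigr),$$

where the probabilities in the product are unconditional. Therefore

$$\mathbf E\int_0^{y_X}\Lambda_X=\int_0^r\Lambda_X(s)\Pr[y_X>s]\,ds=1-\exp\Bigl(-\int_0^r\Lambda_X\Bigr)=\Pr[y_X<r].$$

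If $y_X<r$, then the arc selected by $X$ has a positive discount. Remove the conditioning and sum over $X$. The claim follows because $\sum_{X\in\mathcal P}\int_0^{y_X}\Lambda_X=\sum_{b,\theta}z(b,\theta)g(b,\theta)$. ∎

EDMONDS can select almost $2n$ arcs, but only by using many different tails.

**Claim 3:** $\ R\le n+|B|$.

**Proof:** Suppose that there are $\mu$ merges, so that $|\mathcal P|=n+\mu$. Let $U$ be the set of glyphs that take part in a merge. Each merge reduces the number of parts inside $U$, so $\mu\le|U|$.

Every $u\in U$ is the tail of a selected arc, because $\{u\}$ once lay on a cycle of parts. Hence at least $\mu$ bundles contain a selected arc. If $m_b$ sets select an arc of $b$, then

$$\sum_b\max\{m_b-1,0\}\le(n+\mu)-\mu=n.$$

Thus $R=\sum_{b\in B}m_b\le n+|B|$. ∎

**Theorem 1:** *For arbitrary lengths and contexts, PERTURBED-TREE runs in time $O(m\,\epsilon^{-3}\log^5(m/\epsilon))$. For every tree $T^*$, the tree $T$ that it returns satisfies, in bits,*

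$$\mathbf E\,L(T)\le L(T^*)+n\bigl(\log_2e+h(K(T^*)/n)+\epsilon\bigr).$$

**Proof:** We first turn $T^*$ into a distribution on experts. If $k_b^*\le1$, set $\theta_b=0$. If $k=k_b^*\ge2$, let $\theta_b$ be the smallest level that is at least $1+\ln(k-1)$. Then $\theta_b=1+\ln(k-1)+x$ with $0\le x<\epsilon/2$. It follows that $k\le a(\theta_b)\le3k$, and that

$$k\theta_b-a(\theta_b)=(k-1)\bigl(\ln(k-1)+1+x-e^x\bigr)\ge(k-1)\ln(k-1)-\epsilon k/4.\tag{4}$$

For these bundles put $p^*(b,\theta_b)=a(\theta_b)/(3n)$. The total is at most $1$, and we give the rest to the idle expert. Define

$$A=d(T^*)-\sum_{b:\,k_b^*\ge2}\bigl(k_b^*\theta_b-a(\theta_b)\bigr).$$

Consider round $t$, with distribution $p_t$, gains $\gamma_t$ and tree $T_t$. Since $k_b^*\le a(\theta_b)$ whenever $k_b^*\ge2$, Claim 1 gives

$$w(T_t)\le A+3n\langle p^*,\gamma_t\rangle.$$

For an integer $k\ge0$, the quantity $k\beta-k\ln k$ is at most $e^{\beta-1}$, and it is at most $0$ when $\beta=0$. Adding the discounts back, we obtain

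$$\Phi(T_t)\le A+3n\langle p^*,\gamma_t\rangle+\sum_{b\in B}e^{\beta_b-1}.\tag{5}$$

Condition on the earlier rounds. Each positive discount equals one of the numbers $\theta-\xi(b,\theta)$, and the density of $\xi(b,\theta)$ is at most $z(b,\theta)$. Hence

$$\mathbf E\sum_{b\in B}\bigl(1+e^{\beta_b-1}\bigr)\le\sum_{b,\theta}z(b,\theta)\int_0^\theta(1+e^{s-1})\,ds\le\sum_{b,\theta}z(b,\theta)\,a(\theta).$$

By the definitions of the rates and gains, and by Claims 2 and 3,

$$\mathbf E\bigl[3n\langle p_t,\gamma_t\rangle\bigr]\le\mathbf E\sum_{b,\theta}z(b,\theta)\bigl(g(b,\theta)-a(\theta)\bigr)\le n+\mathbf E|B|-\sum_{b,\theta}z(b,\theta)\,a(\theta).$$

Adding these two inequalities gives

$$\mathbf E\Bigl[3n\langle p_t,\gamma_t\rangle+\sum_{b\in B}e^{\beta_b-1}\Bigr]\le n.$$

With (5), and with the conditioning removed, this yields

$$\mathbf E\,\Phi(T_t)\le A+n+3n\,\mathbf E\langle p^*-p_t,\gamma_t\rangle.\tag{6}$$

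All gains lie in $[-1,W-1]$. For any sequence of gain vectors with entries in an interval of length $W$, the update in steps 2 and 6 with our choice of $\eta$ satisfies [17, Theorem 2.2]

$$\frac1N\sum_{t=1}^N\langle p^*-p_t,\gamma_t\rangle\le W\sqrt{\frac{\ln F}{2N}}\le\frac{\epsilon}{12}.$$

The returned tree is no worse than the average of the recorded trees. Averaging (6) therefore gives $\mathbf E\,\Phi(T)\le A+n+\epsilon n/4$.

It remains to bound $A$. In nats, $k\ln k-(k-1)\ln(k-1)=k\,h(1/k)$ for $k\ge1$. By (4) and the concavity of $h$,

$$A\le\Phi(T^*)+\sum_{b:\,k_b^*\ge1}k_b^*\,h(1/k_b^*)+\frac{\epsilon n}4\le\Phi(T^*)+n\,h\bigl(K(T^*)/n\bigr)+\frac{\epsilon n}4.$$

The expected loss is thus at most $1+h(K(T^*)/n)+\epsilon/2$ nats per glyph. Converting to bits proves the theorem. ∎

With a single context, the theorem compares directly with (1).

**Corollary:** *Let $S$ be any codebook with $|S|+1\le n/2$. Assign each pattern to itself and each other glyph to any pattern. If the residuals cost $D$ and the assignment has entropy $H$, then*

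$$\mathbf E\,L(T)\le c(S)+D+nH+n\Bigl(\log_2e+2h\bigl(\tfrac{|S|+1}{n}\bigr)+\epsilon\Bigr).$$

**Proof:** Let $T^*$ be the corresponding tree of depth two. Then $d(T^*)=c(S)+D$ and $K(T^*)\le|S|+1$. The parent of a glyph is determined by its pattern and by whether it belongs to $S$. Hence $I(T^*)\le nH+n\,h(|S|/n)$. ∎

The guarantee also survives when the decoder has to learn the index frequencies. With one context, the adaptive add-one code over the $n+1$ possible parents has length

$$\log_2\binom{2n}{n}+\log_2\frac{n!}{\prod_bk_b!},$$

up to rounding. The first term does not depend on the tree. By the method of types, the second lies between $I-\log_2\binom{n+K-1}{K-1}$ and $I$. So Theorem 1 holds for these actual code lengths with the extra term $\log_2\binom{n+K-1}{K-1}$, where $K=K(T^*)$. This term is $o(n)$ when $K=o(n)$. The decoder reads the indices first, and then reconstructs the glyphs from the root outward.

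### 3.4 Shallow trees

Theorem 1 does not limit the length of a chain of references. For the original objective of [1], which omits the indices, very short chains already remove the logarithmic factor. The idea of covering the centers again and again comes from the asymmetric $k$-center algorithm of Panigrahy and Vishwanathan [19].

Assume here that lengths are non-negative and that the graph is complete. Given $\rho\ge1$, define $\alpha_0=\rho$ and $\alpha_{i+1}=1+\ln\alpha_i$.

**Theorem 2:** *Given $\rho$ and $1\le j\le n$, a randomized polynomial-time algorithm finds a tree $T$ of depth at most $j+1$ such that*

$$\mathbf E\,d(T)\le d(S)+\alpha_j\,c(S)$$

*for every codebook $S$ with $c(S)\ge c(V)/\rho$.*

The case $j=1$ is the bound (1). The factor $\alpha_j$ falls to $1+\epsilon$ at $j=\log^*\rho+O(1/\epsilon)$.

**Proof:** Put $\tau_0=0$ and $\tau_i=\tau_{i-1}+\ln\alpha_{j-i}$ for $1\le i\le j$. Let $Q=\sum_{i=1}^j(\tau_i-\tau_{i-1})e^{-\tau_{i-1}}$. The $i$th term of this sum equals $\alpha_{j-i+1}e^{-\tau_{i-1}}-\alpha_{j-i}e^{-\tau_i}$, so $Q+\rho e^{-\tau_j}=\alpha_j$.

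Solve the linear program

$$\text{minimize }\ Q\sum_uc(u)x_{uu}+\sum_{u\ne v}d(u,v)x_{uv}\quad\text{subject to }\ \sum_ux_{uv}=1,\ \ 0\le x_{uv}\le x_{uu}.$$

Its value is at most $Q\,c(S)+d(S)$.

Let each glyph $u$ *ring* at the times of an independent Poisson process of rate $x_{uu}$. At each ring, $u$ makes an *offer* to each glyph $v$ independently with probability $x_{uv}/x_{uu}$. In particular it makes an offer to itself. Every glyph $v$ receives offers at rate $1$, and its first offer comes from $u$ with probability $x_{uv}$.

Call $(\tau_{i-1},\tau_i]$ *stage* $i$, and say that a glyph belongs to the stage of its first offer. Make $v$ a child of the root if it has no offer by time $\tau_j$, or if it rings during its own stage. Otherwise its parent is the maker of its first offer.

In the latter case the parent rang during the stage of $v$. So the parent either belongs to an earlier stage or is a child of the root. By induction, we obtain a tree in which the glyphs of stage $i$ have depth at most $i+1$.

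The probability that $v$ has no offer by $\tau_{i-1}$ and then rings in stage $i$ is at most $e^{-\tau_{i-1}}(\tau_i-\tau_{i-1})x_{vv}$. Hence $v$ is a child of the root with probability at most $Qx_{vv}+e^{-\tau_j}$. It follows that

$$\mathbf E\,d(T)\le Q\,c(S)+d(S)+e^{-\tau_j}c(V)\le d(S)+\alpha_j\,c(S).\qquad∎$$

## 4 HARDNESS RESULTS

Cardinal, Fiorini and Joret [9] prove that, for every $\epsilon>0$, it is NP-hard to approximate minimum-entropy set cover within an additive $\log_2e-\epsilon$ bits. The freedom to use trees does not evade this bound.

**Theorem 3:** *Fix $0<\epsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees*

$$\mathbf E\,L(T)\le L(T^*)+n\bigl(\log_2e+h(K(T^*)/n)-\epsilon\bigr)$$

*for all $T^*$. For deterministic algorithms, $\mathrm P\ne\mathrm{NP}$ suffices. This holds even if there is one context, the lengths satisfy the triangle inequality, and $T^*$ is restricted to depth two.*

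**Proof:** Take a set cover instance with $\ell$ elements, $M$ sets and minimum entropy $H^*$. Choose a constant $0<\delta\le1/2$ such that

$$\frac{\log_2e-\epsilon+2h(\delta)}{1-\delta}\le\log_2e-\frac\epsilon2.$$

Create one glyph for each set and $t$ copies of each element. Take $t$ just large enough that $n=t\ell+M$ satisfies $M+1\le\delta n$. An arc from a set to a copy of one of its elements has length $0$. Every other arc has length $C=n^2$. No two arcs of length $0$ are consecutive, so the triangle inequality holds.

Let $T^*$ attach the sets to the root and the copies to the sets as in an optimal cover. Then

$$L(T^*)=MC+t\ell H^*+n\,h(M/n),\qquad K(T^*)\le M+1.$$

Conversely, from any tree $T$ we can compute a cover whose entropy $H$ satisfies $t\ell H\le L(T)-MC$. The arcs entering the sets always cost $MC$. If some copy is also entered by an arc of length $C$, any cover will do, since $t\ell\log_2M\le C$.

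Otherwise, let $q$ be the empirical distribution of the parents of the copies. Conditioning reduces entropy, so $I(T)\ge t\ell\,H(q)$. Assign each element to the set of largest $q$-value among the parents of its copies. The entropy of this cover is at most its cross-entropy with respect to $q$, which is at most $H(q)$.

The assumed guarantee therefore gives

$$\mathbf E[H-H^*]\le\frac{n}{t\ell}\bigl(\log_2e-\epsilon+2h(\delta)\bigr)\le\log_2e-\epsilon/2.$$

For a deterministic algorithm, [9] now implies $\mathrm P=\mathrm{NP}$. For a randomized one, note that $H-H^*\ge0$. Markov's inequality then gives $H-H^*\le\log_2e-\epsilon/4$ with probability $\Omega(\epsilon)$. Repeating and keeping the best cover puts NP in BPP. ∎

## 5 DISCUSSION

Theorems 1 and 3 determine what an efficient encoder must lose in choosing references for a document with few patterns: $\log_2e$ bits per glyph. The algorithm sees only a table of coding costs. It applies equally to files, image bands or adjacency lists coded from one another, and it takes advantage of a sparse table. We have not implemented it, and the constants in its running time are not tuned.

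When a constant fraction of the glyphs serve as patterns, our worst-case bounds leave a gap. The best additive guarantee over all instances lies between $\log_2e$ and $1+\log_2e$ bits per glyph, and we do not know whether the term $h(K/n)$ can be removed.

Two features of document compression remain outside the model. First, our patterns are glyphs of the document, as in the guarantee for GKM, and not averages of glyphs. Second, our contexts are fixed before the references are chosen. The spelling model envisaged in [1] would predict each index from the indices chosen for the preceding glyphs. The bundles would then depend on the tree, and Claim 2 would no longer apply.
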